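# ONE TABLE BEHIND EVERY QUERY: WHEN EXACT CONDITIONING CAN BE MADE COHERENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained tabular generator stands in for a database: it receives a `WHERE` clause and returns rows. Doob's $h$-transform gives each answer the correct distribution. We ask whether the answers to different clauses can also be those of *one* synthetic table. This is easy with a log of past queries. When calls share only a random seed, we classify exactly the workloads that admit polylogarithmic cost per row. For arbitrary data, the sets of queried columns must be nested. For independent columns, they must form a $\beta$-acyclic hypergraph. Every other workload costs a power of the inverse selectivity in the worst case, even with exact guides and unlimited computation. In particular, range constraints are tractable on two independent columns and intractable on three. For arity-$k$ constraints on $n$ binary columns, making one set of columns cheap to query forces a median cost of $\varepsilon^{-(1-k/n)+o(1)}$ at selectivity $\varepsilon$, and this exponent is attained. On wide tables, rejection sampling is then essentially optimal.

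## 1 INTRODUCTION

Synthetic tables are used to test database applications and to let analysts explore data they cannot see. Such users issue many overlapping queries. A customer returned by `age = 40 AND city = Oslo` must reappear in every other query that she satisfies, or the answers describe no database at all.

Anonymous (2027) present constrained tabular generation as a generative form of `SELECT * WHERE` $S$. They correct a frozen Markov generator by Doob's $h$-transform so that it samples $p(\cdot\mid S)$ exactly, avoiding the $1/p(S)$ cost of rejection sampling. Their guarantee concerns one constraint at a time. Rejection sampling has a further property: if every call filters the same seeded list of unconditional rows, all answers come from one table. We call this property *coherence*, and ask whether a conditional sampler can keep it without paying for rejection.

**Contributions.** The answer depends on how the queried columns overlap (Figure 1).

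**(1) Coherent generators (§3).** We construct exact generators of polylogarithmic cost for nested workloads on arbitrary data, and for $\beta$-acyclic workloads on independent columns.

**(2) Two dichotomies (§4).** We prove polynomial lower bounds for all remaining workloads. They are unconditional and hold for distributions whose guides have closed forms. The main idea is to stop several queries that return the same row just before their uses of the seed overlap.

**(3) The exponent for wide tables (§5).** For all constraints of a given arity, we find the optimal exponent among generators that can serve at least one set of columns cheaply.

| Setting | Cost per query or returned row | Result |
|---|---|---|
| Any workload, with a log | $O(1)$ conditional samples | Prop. 2.1 |
| Arbitrary data, seed only | polylogarithmic iff nested | Thms. 3.1, 4.1 |
| Independent columns, seed only | polylogarithmic iff $\beta$-acyclic | Thms. 3.2, 4.2 |
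| Arity $k$, $n$ binary columns, one cheap key | $\varepsilon^{-(1-k/n)+o(1)}$ | Thm. 5.1 |

Figure 1: The cost of coherence.

## 2 PRELIMINARIES AND NOTATION

**Tables and workloads.** Rows lie in $E=[B]^n$ and have distribution $p$. Numerical columns are quantized into ordered bins. The *ideal table* $R$ is a multiset of $\mathrm{Poisson}(N)$ independent rows from $p$, where $N\ge2$.

A *key* is a set $J\subseteq[n]$, and a *constraint on $J$* pins each column of $J$ to a value. Its arity is $|J|$ and its selectivity is $p(S)$. A *workload* $\mathcal W$ is a set of keys, and allows every constraint on them. Lower bounds for pinned values also apply to ranges and membership sets, which include them.

A workload is *nested* if its keys are totally ordered by inclusion. A *$\beta$-cycle* of length $\ell\ge3$ consists of distinct columns $a_1,\dots,a_\ell$ and keys $J_1,\dots,J_\ell$ with
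$$J_i\cap\{a_1,\dots,a_\ell\}=\{a_i,a_{i+1}\}\qquad(\text{indices modulo }\ell).$$
A workload without one is *$\beta$-acyclic* (Fagin, 1983).

**Seeded generators.** A *seed* is an infinite array of independent fair bits, readable at any address. It idealizes a counter-based random number generator. A *seeded generator* receives $S$, reads bits adaptively, and returns a multiset of rows. It retains nothing between calls.

It is *exact* if its answers, jointly over all allowed $S$, have the law of $(R\cap S)_S$. It is *coherent* if the two joint laws are within total variation distance $1/2$.

The *cost* of $S$ is the expected number of bits read. Computation and knowledge of $p$ are free, so all exact guides are available. Lower bounds on cost are therefore lower bounds on running time, up to the word size.

If calls may share a log, exact conditioning is enough.

**Proposition 2.1 (Coherence from a log).** *Given selectivities and exact conditional samplers, any adaptive sequence of constraints can be answered from one ideal table, using $Np(S)$ conditional samples in expectation for constraint $S$.*

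*Proof.* Draw $\mathrm{Poisson}(Np(S))$ rows from $p(\cdot\mid S)$ and discard those satisfying an earlier constraint. Store the rest and return all stored rows in $S$. The new rows form a Poisson process of intensity $Np$ on the previously unqueried part of $S$. This is the law of $R$ there, given the earlier answers. ∎

## 3 WORKLOADS THAT A SEED CAN SERVE

**Theorem 3.1 (Nested workloads).** *For every $p$ and every nested workload, an exact seeded generator has cost*
$$O\big(n\log B\log N\,(1+Np(S))\big).$$

**Theorem 3.2 (Acyclic workloads).** *If the columns are independent under $p$ and the workload is $\beta$-acyclic, an exact seeded generator has cost*
$$O\big(n^3\log^2B\log^2N\,(1+Np(S))\big).$$

*Sketch:* We generate the table one column at a time. Acyclicity lets us sort the existing rows so that every constraint involving the new column concerns an interval of positions. The new column is an independent sequence whose counts on intervals can be read from the seed. Both proofs are in Appendix B.

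Theorem 3.2 covers all arity-one constraints. It also covers all keys consisting of consecutive columns.

## 4 WORKLOADS THAT A SEED CANNOT SERVE

In both theorems below, the costly constraint has selectivity $\Theta(1/N)$, so its expected answer has constant size.

**Theorem 4.1 (Two dependent columns).** *Let $q$ be prime. Let a row be a uniformly random pair consisting of a point of $\mathbb F_q^2$ and a nonvertical line through it. For $N=q^2/800$, every coherent seeded generator for $\{\{1\},\{2\}\}$ has a constraint of cost $\Omega(N^{1/28})$.*

**Theorem 4.2 (Cycles of independent columns).** *Let $\ell\ge3$, let $p$ be uniform on $[B]^\ell$, and let $N=B^2/(400\ell)$. Every coherent seeded generator for $\{\{1,2\},\{2,3\},\dots,\{\ell,1\}\}$ has a constraint of cost $\Omega_\ell(N^{1/(12\ell)})$.*

*Sketch:* Take $\ell=3$. We first reveal the bits that many queries are likely to read, which exposes only a small part of the table's entropy. The three queries containing a row can be made to read the same remaining bits, in three different orders. A discrete intermediate-value argument stops them when every pair is about to overlap but no pair has done so. The three partial executions are then independent. Since any two determine the row, most rows must lie in a small set fixed by the revealed bits. An ideal table does not behave this way. The proofs are in Appendices C and D.

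**Corollary 4.3 (Characterization of tractable workloads).** *Fix a workload. Coherent seeded generators of cost $\mathrm{polylog}(NB)\,(1+Np(S))$ exist*

1. *for all $N$, $B$ and $p$ if and only if it is nested;*
2. *for all $N$, $B$ and product distributions $p$ if and only if it is $\beta$-acyclic.*

*Proof.* Sufficiency is §3. Given incomparable keys $J,J'$, place the columns of Theorem 4.1 in $J\setminus J'$ and $J'\setminus J$. Given a $\beta$-cycle, place those of Theorem 4.2 at $a_1,\dots,a_\ell$. In both cases, make the other columns constant. ∎

For example, the workload of all arity-$k$ keys contains a $\beta$-cycle of length three whenever $2\le k<n$.

**Corollary 4.4 (Range constraints).** *On two independent columns, an exact seeded generator answers all products of intervals at cost $\mathrm{polylog}(NB)\,(1+Np(S))$. On three uniform columns with $N=B^2/1200$, cost $\Omega(N^{1/36})$ is necessary for a constraint with constant expected answer size. Answering only range counts coherently requires $\Omega(N^{1/36}/\log N)$ reads in the worst case.*

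## 5 THE EXPONENT FOR WIDE TABLES

Let $p$ be uniform on $\{0,1\}^n$ and let the workload contain all keys of size $k$. Put $\alpha=k/n\le1/2$ and $N=2^k/800$, so that $\varepsilon=2^{-k}=\Theta(1/N)$. The cost of a key is the largest cost of a constraint on it.

**Theorem 5.1 (One cheap key makes most keys expensive).** *Suppose that, in a coherent seeded generator, some key costs at most $t\ge1$ and at least half of the keys cost at most $T\ge1$. For large $k$ and every $r\in(0,1]$,*
$$T^r\,t^{\gamma}\ \ge\ c\,N^{\gamma-1},\qquad \gamma=\frac{1+r}{1+\alpha r(1+r)},\tag{1}$$
*where $c>0$ is absolute. Conversely, an exact generator achieves $t=O(n)$ and $T=O(n2^{\sqrt k}N^{1-\alpha})$.*

The proof is in Appendix D.3. Since $(\gamma-1)/r\to1-\alpha$ as $r\to0$, the condition $t=N^{o(1)}$ forces
$$T\ge N^{1-\alpha-o(1)}.$$
The construction matches this whenever $n=N^{o(1)}$. If also $k=o(n)$, the median cost is $\varepsilon^{-1+o(1)}$, which is the cost of filtering the whole table.

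Without a cheap key, we may still take $t=T$ and $r=1$. This gives $T=\Omega(N^{(1-2\alpha)/(3+2\alpha)})$.

## 6 SCOPE OF THE RESULTS

**(1)** Coherence is statistical. The lower bounds cover every method that would be correct with ideal random bits. They do not exclude tables that are only computationally indistinguishable from ideal, or whose rows have limited independence.

**(2)** The exponents in §4 are not claimed to be optimal.

**(3)** The upper bounds count random bits and assume exact binomial, hypergeometric and Poisson draws.

**(4)** The results are asymptotic, and we report no experiments. They matter when constraints are rare and the table is too large to store.

## 7 CONCLUSION

Exact conditioning makes a single rare query cheap. Answering all queries from one table requires, in addition, shared memory or a restricted workload. Without memory, the tractable workloads are precisely the nested ones, or the $\beta$-acyclic ones when columns are independent. The optimal exponent for three columns remains open.

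---

# APPENDIX

## A RELATED WORK

**Conditional tabular generation.** Anonymous (2027), Shankar et al. (2026) and Bhatt et al. (2026) study the rows generated for a given constraint. We know of no earlier classification of the workloads whose answers can be coupled efficiently into one table.

**Huge random objects.** Goldreich et al. (2010) introduced the local implementation of huge random objects, including interval sums of random bits. Biswas et al. (2020) give generators for random graphs that keep state, in the spirit of Proposition 2.1. Lemma B.1 combines interval sums with wavelet trees (Grossi et al., 2003), much as Granboulan & Pornin (2007) do for permutations. We do not claim that primitive as new. The set families in Appendix B.3 are those of regular vines (Bedford & Cooke, 2002).

**Meng et al. (2021)** give polylogarithmic range sums for Gaussian arrays in every fixed dimension, and also state such a result for Poisson arrays. By Corollary 4.4, no stateless scheme achieves this for mutually independent Poisson entries of mean $1/(1200B)$ on $[B]^3$. Our bound does not address Gaussian entries, constant means, or bounded independence.

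**Sampling lower bounds.** Beck et al. (2012) prove strong lower bounds for sampling good codes, using their large distance. Our tables have no such distance, since a single row can be added or removed. Alekseev et al. (2025) prove a polylogarithmic adaptive cell-probe bound for permutations. Lemma C.2 is a form of their Lemma 13 and goes back to the heavy-query method of Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009). Lemma C.1 follows the pattern of their containment argument. The stopping arguments of Appendices D.1 and D.2 are, to our knowledge, new.

**Partial match.** The construction in Theorem 5.1 is the bucketing of Rivest (1976), who proved optimality within a class of hashing schemes. Our lower bound permits any adaptive use of an unbounded seed. Panigrahy et al. (2010) derive search lower bounds from expansion, and Nair & Wang (2016) study hypercontractivity of the erasure channel. We prove the version needed here.

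## B CONSTRUCTIONS

Each random draw below is assigned its own infinite portion of the seed. Its parameters are determined by earlier draws, so every query that needs it obtains the same value.

A discrete distribution of entropy $H$ can be sampled exactly with at most $H+2$ bits in expectation (Knuth & Yao, 1976). We first draw the number of rows $m\sim\mathrm{Poisson}(N)$. Each later draw takes values in $\{0,\dots,m\}$, and so costs $O(\log(m+2))$ bits in conditional expectation. It suffices to count draws and average over $m$.

### B.1 Proof of Theorem 3.1

Order the columns so that every key is a prefix, and write rows in binary. Assign count $m$ to the empty string. Split the count of each prefix binomially between its two extensions, using the conditional probability of the next bit under $p$. The leaf counts have the law of $R$.

A query descends to its prefix and explores the descendants with nonzero count. This takes $O(n\log B\,(1+|R\cap S|))$ draws. ∎

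### B.2 Sequences with accessible counts

**Lemma B.1.** *An i.i.d. sequence $V_1,\dots,V_m$ with any law on $[B]$ can be defined from the seed so that, for any intervals $I$ and $I'$, the count $\#\{i\in I:V_i\in I'\}$ takes $O(\log B\log(m+2))$ draws.*

*Proof.* For a binary prefix $w$, let $Y_w$ list the next bits of the terms beginning with $w$. Given the earlier levels, these lists are independent Bernoulli sequences of known lengths. Generate each by drawing its binomial total and recursively splitting totals between halves with hypergeometric draws. A prefix sum of $Y_w$ takes $O(\log(m+2))$ draws.

Suppose that $i_w$ of the first $i$ terms begin with $w$. Then $i_{w1}$ is the sum of the first $i_w$ entries of $Y_w$, and $i_{w0}=i_w-i_{w1}$. Following the bits of $y$ gives $\#\{j\le i:V_j\le y\}$. Four such counts suffice. ∎

### B.3 Proof of Theorem 3.2

**Step 1: completing the workload.** Every nonempty $\beta$-acyclic hypergraph has a vertex whose incident edges form a chain (Brouwer & Kolen, 1980). Deleting a vertex preserves acyclicity. We may therefore number the columns so that, for each $j$, the sets $J\cap[j]$ with $j\in J\in\mathcal W$ form a chain.

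We construct families $\mathcal V_j$ of subsets of $[j]$ such that:

- $\mathcal V_j$ contains $\emptyset$, $[j]$ and every $J\cap[j]$;
- any two comparable members are joined by a chain in $\mathcal V_j$ that adds one column at a time.

Start with $\mathcal V_0=\{\emptyset\}$. By both properties, the chain $\{J\cap[j-1]:j\in J\in\mathcal W\}$ extends within $\mathcal V_{j-1}$ to
$$\emptyset=C_0\subset\dots\subset C_{j-1}=[j-1],\qquad C_i=C_{i-1}\cup\{a_i\}.$$
Obtain $\mathcal V_j$ by adding the sets $C_i\cup\{j\}$. The first property is immediate. For the second, two new sets lie on the new chain. An old set below $C_i\cup\{j\}$ can be joined to $C_i$, after which we add $j$.

**Step 2: generating column $j$.** Sort the rows generated so far lexicographically by $(a_1,\dots,a_{j-1})$. Give the row in position $i$ the value $V_i$, using a new sequence from Lemma B.1 with the law of column $j$. Since the columns are independent, the final table has the law of $R$. The sorting is only a definition and is never carried out.

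**Step 3: computing counts.** Fix $z\in E$. For $A\in\mathcal V_j$, let $Q_A$ count the rows agreeing with $z$ on $A$. If also $A\cup\{a\}\in\mathcal V_j$ with $a\notin A$, let $L_{A,a}$ count those among them whose column $a$ is below $z_a$. Initially $Q_\emptyset=m$.

Suppose the counts are known for $\mathcal V_{j-1}$, and put $s_i=\sum_{h\le i}L_{C_{h-1},a_h}$. The rows agreeing with $z$ on $C_i$ occupy positions $(s_i,s_i+Q_{C_i}]$. Those among them with column $a_{i+1}$ below $z_{a_{i+1}}$ occupy $(s_i,s_{i+1}]$. The only new counts are therefore
$$\begin{aligned}
Q_{C_i\cup\{j\}}&=\#\{h\in(s_i,s_i+Q_{C_i}]:V_h=z_j\},\\
L_{C_i,j}&=\#\{h\in(s_i,s_i+Q_{C_i}]:V_h<z_j\},\\
L_{C_i\cup\{j\},a_{i+1}}&=\#\{h\in(s_i,s_{i+1}]:V_h=z_j\}.
\end{aligned}$$
All counts at $z$ thus take $O(n^2)$ calls to Lemma B.1.

**Step 4: listing rows.** Join the queried key to $[n]$ by a chain in $\mathcal V_n$ that adds one column at a time. At each step, binary search on the counts finds the values of the next column that occur, with their multiplicities. In total we need counts at $O(1+n\log B\,|R\cap S|)$ points $z$. This gives the stated cost. ∎

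## C TOOLS FOR THE LOWER BOUNDS

**Common setup.** Each lower bound uses $\ell$ keys. Each key partitions the support of $p$ into $K$ constraints of selectivity $1/K$, and $N=K/(400\ell)$. Constants may depend on $\ell$, and $N$ is large.

Let $T_i\ge1$ bound the cost of key $i$. Stop each query on that key after $D_i=\lceil32000\,\ell^2T_i\rceil$ reads. By Markov's inequality, the expected number of interrupted queries is at most $N/80$.

Each query is now a finite decision tree. It outputs $z$ if it finishes with the single row $z$, lying in its constraint and in the support of $p$. Otherwise it outputs $\bot$. A row $z$ is *found* if the trees of all $\ell$ constraints containing it output $z$.

**Lemma C.1 (Found rows escape small sets).** *Let $\sigma$ be the transcript of a decision tree that reads at most $N/10$ seed bits in expectation. For each transcript, let $F_\sigma\subseteq E$ satisfy $p(F_\sigma)\le2^{-21}$. For a coherent generator,*
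$$\mathbb E\,\#\{\text{found rows outside }F_\sigma\}\ge N/15.$$

*Proof.* Call a row of $R$ *isolated* if it is the only row, counting multiplicity, in each of its $\ell$ constraints. The expected number of non-isolated rows is at most $N\cdot\ell N/K=N/400$. Also $|R|\ge3N/4$ with probability $1-o(1)$. Hence at least $N/2$ rows are isolated with probability at least $0.99-o(1)$.

There are at most $2^N$ transcripts of length at most $N$. For each, the Poisson tail bound gives
$$\mathbb P(|R\cap F_\sigma|\ge N/8)\le(e2^{-18})^{N/8}\le2^{-2N}.$$
So with probability at least $0.98$, the ideal table has at least $N/2$ isolated rows and fewer than $N/8$ rows in each of these sets.

With probability at least $0.48$, the generator's answers are those of some such table. Except with probability $0.2$, we also have $|\sigma|\le N$ and at most $N/8$ interrupted queries. Each interruption affects at most one isolated row. Thus, with probability at least $0.28$, at least $N/4$ found rows lie outside $F_\sigma$. ∎

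After revealing a transcript, we substitute its bits into all trees. The remaining bits are still independent and fair. The *load* $\lambda(c)$ of an unrevealed address $c$ is the expected number of these restricted trees that read it.

**Lemma C.2 (Removing heavy bits).** *Given $M$ trees of depth at most $D$, one can adaptively reveal at most $N/10$ bits in expectation so that every remaining load is at most $\Lambda=10MD/N$.*

*Proof.* While some address has load above $\Lambda$, reveal it. This terminates because the trees are finite. Let $X_c$ count the original trees that read $c$. Just before $c$ is revealed, the conditional expectation of $X_c$ exceeds $\Lambda$. Therefore
$$\Lambda\,\mathbb E|\sigma|\le\mathbb E\sum_{c\text{ revealed}}X_c\le MD.\qquad∎$$

**Nodes and weights.** We assume that no tree reads an address twice. For a node $u$ of a restricted tree, let $A^\circ(u)$ be the addresses read before it. It is reached with probability $\pi(u)=2^{-|A^\circ(u)|}$. If $u$ is internal, its *tip* is the address it reads, and $A(u)$ is $A^\circ(u)$ together with the tip. We use one independence fact:
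$$A^\circ(u_1),\dots,A^\circ(u_j)\text{ pairwise disjoint}\ \Longrightarrow\ \mathbb P(\text{all are reached})=\prod_i\pi(u_i).\tag{2}$$

For the trees of Lemma C.2, sums over internal nodes satisfy
$$\sum_u\pi(u)\le MD,\qquad\sum_{\mathrm{tip}(u)=c}\pi(u)\le\Lambda,\qquad\sum_{A(u)\ni c}\pi(u)\le D\Lambda.\tag{3}$$
The last bound holds because the internal nodes at or below a node $v$ have total weight at most $D\pi(v)$.

**Lemma C.3 (Three orders).** *Take three linear orders on a set of size $m\ge1$, and let $P_g[i]$ be the first $i$ elements of order $g$. There are $i_1,i_2,i_3\in[m]$ such that the sets $P_g[i_g]$ pairwise intersect and the sets $P_g[i_g-1]$ are pairwise disjoint.*

*Proof.* For $g=2,3$ and $i\ge1$, let $f_g(i)$ be the least $j$ for which $P_g[j]$ meets $P_1[i]$. Put $f_g(0)=m$. Then $f_g$ is nonincreasing and $f_g(m)=1$. Both requirements hold for orders $1$ and $g$ whenever
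$$f_g(i_1)\le i_g\le f_g(i_1-1).\tag{4}$$

For $i_1=1,\dots,m$ in turn, lower $(i_2,i_3)$ from $(f_2(i_1-1),f_3(i_1-1))$ to $(f_2(i_1),f_3(i_1))$, one unit in one coordinate at a time. This is a walk from $(m,m)$ to $(1,1)$. Each of its points satisfies (4) for both $g$ with a common $i_1$.

Take the last point at which $P_2[i_2]$ meets $P_3[i_3]$. If it is $(1,1)$, the two shortened prefixes are empty. Otherwise they are contained in the disjoint prefixes at the next point. ∎

## D PROOFS OF THE LOWER BOUNDS

In D.1 and D.2, let $T\ge1$ bound all costs. We *extend* each tree: before it outputs a row $z$, it also runs the original trees of the other constraints containing $z$. There are $M=O(N)$ extended trees, of depth at most $D=O(T)$. Apply Lemma C.2 to them, so that $\Lambda=O(D)$, and condition on $\sigma$.

The $\ell$ extended trees of a found row all read the same set $W$ of unrevealed addresses. If $W$ is empty, the row is the output of a restricted tree consisting of one leaf. There are at most $M$ such rows, and we always put them in $F_\sigma$. We may therefore assume $W\ne\emptyset$.

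### D.1 Proof of Theorem 4.1

Here $\ell=2$ and $K=q^2$, and the support has $q^3$ rows. Let $a(x,c)$ and $b(y,c)$ be the probabilities that the restricted trees of point $x$ and line $y$ read $c$.

Fix $0<\theta'<\theta<1$. Add $(x,y)$ to $F_\sigma$ if some $c$ has $a(x,c)\ge\theta$ and $b(y,c)\ge\theta'$. Each $x$ has at most $D/\theta$ such addresses, and each address has at most $\Lambda/\theta'$ such lines. Hence
$$p(F_\sigma)=O\big(D^2/(\theta\theta'q)\big).\tag{5}$$

Consider a found row $(x,y)\notin F_\sigma$. Call $c\in W$ *minimal* if no address precedes it in both reading orders. List the minimal addresses as $c_1,\dots,c_m$ in the order of $x$. The tree of $y$ reads them in reverse. Thus $c_1$ and $c_m$ are the two roots' addresses, and $a(x,c_1)=b(y,c_m)=1$.

**Case 1: some minimal $c$ has $a(x,c)<\theta$ and $b(y,c)<\theta$.** The two nodes with tip $c$ satisfy (2). For fixed $c$, let $\bar a_x$ and $\bar b_y$ be the two probabilities with values at least $\theta$ replaced by zero. The expected number of rows in this case is at most $\sum_c\sum_{x\in y}\bar a_x\bar b_y$.

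Two distinct points lie on at most one line. Separating off-diagonal and diagonal terms gives
$$\sum_y\bar b_y\Big(\sum_{x\in y}\bar a_x\Big)^2\le\theta\lambda(c)^2+\theta\lambda(c)^2.$$
By Cauchy–Schwarz, $\sum_{x\in y}\bar a_x\bar b_y\le\lambda(c)\sqrt{2\theta\Lambda}$. Summing over $c$ gives $O(ND^{3/2}\theta^{1/2})$.

**Case 2: there is no such address.** Let $c=c_i$ be the last minimal address with $a(x,c)\ge\theta$. Since $(x,y)\notin F_\sigma$, we have $b(y,c)<\theta'$, so $i<m$. The next address $c'=c_{i+1}$ has $a(x,c')<\theta$, and therefore $b(y,c')\ge\theta$.

No address precedes $c'$ for $x$ and also precedes $c$ for $y$. Otherwise some minimal $c_j$ would do so too, forcing both $j\le i$ and $j>i$. So (2) applies to the node of $x$ with tip $c'$ and the node of $y$ with tip $c$. The expected number of rows in this case is at most
$$\sum_x\ \sum_{c:\,a(x,c)\ge\theta}\ \sum_{c'}a(x,c')\sum_{y:\,b(y,c')\ge\theta}\theta'
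\ \le\ M\cdot\frac D\theta\cdot D\cdot\frac\Lambda\theta\cdot\theta'
\ =\ O\!\left(\frac{ND^3\theta'}{\theta^2}\right).$$

Choose $\theta=\delta^2D^{-3}$ and $\theta'=\delta^5D^{-9}$. For a small constant $\delta$, the two cases total less than $N/15$ for every $\sigma$. By Lemma C.1, some $F_\sigma$ must have measure above $2^{-21}$. Then (5) gives $D^{14}=\Omega(q)$, so $T=\Omega(N^{1/28})$. ∎

### D.2 Proofs of Theorem 4.2 and Corollary 4.4

Here $K=B^2$ and key $i$ is $\{i,i+1\}$.

**Step 1: stopping the queries.** For a found row, apply Lemma C.3 to the reading orders of its first three queries. We obtain nodes $u_1,u_2,u_3$ with pairwise disjoint sets $A^\circ(u_g)$, together with addresses
$$c=(c_{12},c_{13},c_{23}),\qquad c_{gh}\in A(u_g)\cap A(u_h).$$

For $i=4,\dots,\ell$, let $u_i$ be the first node of query $i$ whose tip lies in $A(u_j)$ for some $j<i$. It exists because the query reads all of $W$. Record one such $j$ as $\phi(i)$. The sets $A^\circ(u_1),\dots,A^\circ(u_\ell)$ are pairwise disjoint.

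**Step 2: three groups.** There are at most $\ell!$ maps $\phi$. Fix one. Following $\phi$ down to $1$, $2$ or $3$ partitions the keys into groups $G_1,G_2,G_3$.

Column 2 belongs to keys in two different groups, and so does column 3. The sequence of keys $3,4,\dots,\ell,1$ changes group somewhere, which gives a third such column. Let $\xi\in[B]^3$ be the row's values in these three columns. Two facts follow:

- Any two groups together pin all three coordinates of $\xi$.
- Distinct found rows have distinct $\xi$, because a tree of key 2 outputs at most one row.

**Step 3: counting.** Define $w_g(\xi,c)$ as the sum of $\prod_{i\in G_g}\pi(u_i)$ over families of internal nodes such that:

- $u_i$ lies in a tree of key $i$ whose pinned values agree with $\xi$;
- $A(u_g)$ contains both entries of $c$ indexed by $g$;
- $\mathrm{tip}(u_i)\in A(u_{\phi(i)})$ for $i\in G_g\setminus\{g\}$.

By (2), the probability that a found row yields $(\phi,\xi,c)$ is at most $w_1w_2w_3$.

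We bound $\sum_{\xi,c}w_1w_2$ by making the choices in order and applying (3).

1. The node $u_1$ contributes weight at most $MD$.
2. There are at most $D^2$ choices of $c_{12},c_{13}\in A(u_1)$.
3. The node $u_2$, with $c_{12}\in A(u_2)$, contributes at most $D\Lambda$.
4. There are at most $D$ choices of $c_{23}\in A(u_2)$.
5. Each of the at most $\ell-3$ further nodes contributes at most $D\Lambda$.

These nodes determine $\xi$. Hence
$$\sum_{\xi,c}w_1w_2\le Z:=MD^4(D\Lambda)^{\ell-2}=O(ND^{2\ell}).$$
The other two pairs of groups satisfy the same bound. By the inequality of arithmetic and geometric means,
$$\sum_{\xi,c}(w_1w_2w_3)^{2/3}\le\frac13\sum_{\xi,c}(w_1w_2+w_1w_3+w_2w_3)\le Z.\tag{6}$$

**Step 4: the small set.** Call $\xi$ *exposed* if $w_1w_2w_3>1/B$ for some $c$. By (6), at most $ZB^{2/3}$ triples are exposed. For every $\phi$, add all rows with an exposed triple to $F_\sigma$. Then
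$$p(F_\sigma)=O(D^{2\ell}B^{-1/3}).$$
For unexposed triples, (6) gives $\sum w_1w_2w_3\le ZB^{-1/3}$. The expected number of found rows outside $F_\sigma$ is therefore $O(ND^{2\ell}B^{-1/3})$.

These bounds contradict Lemma C.1 unless $D^{2\ell}=\Omega(B^{1/3})$. Thus $T=\Omega(N^{1/(12\ell)})$. ∎

*Proof of Corollary 4.4.* For two columns, use Appendix B.3. A range on the first column is an interval of sorted positions, so Lemma B.1 counts any product of intervals. Bisection lists its rows.

For three columns, apply Theorem 4.2 with $\ell=3$. Its proof uses only the answers consisting of a single row. These can be recognized and recovered with $O(\log B)$ range counts, which gives the last claim. ∎

### D.3 Proof of Theorem 5.1

**Lemma D.1.** *Let $f:\{0,1\}^n\to[0,1]$, let $z$ be uniform, and let $J$ be a uniform key of size $k$. With $\alpha,r,\gamma$ as in Theorem 5.1,*
$$\mathbb E_J\mathbb E_z\big(\mathbb E[f\mid z_J]\big)^{1+r}\le2(\mathbb Ef)^\gamma.$$

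*Proof.* Put $\nu=1+r$ and $s=1+\alpha r\nu\le\nu$. First let $J$ contain each column independently with probability $\alpha$. We show that $f\mapsto\mathbb E[f\mid z_J]$ is a contraction from $L^s$ of $z$ to $L^\nu$ of $(J,z_J)$. Since $s\le\nu$, Minkowski's inequality reduces this to $n=1$.

It suffices to treat $f$ with values $1\pm y$, where $y\in[0,1]$. Then
$$\mathcal E:=\mathbb Ef\ln f=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.$$
For $1\le\nu\le2$ we have $\binom{\nu}{2j}\le\frac{\nu r}{2j(2j-1)}$, so $\mathbb Ef^\nu\le1+\nu r\mathcal E$. Therefore
$$1-\alpha+\alpha\,\mathbb Ef^\nu\le e^{(s-1)\mathcal E}\le\mathbb Ef^s\le(\mathbb Ef^s)^{\nu/s}.$$
The middle step is Jensen's inequality under the density $f$. This proves the contraction.

For $0\le f\le1$, we have $(\mathbb Ef^s)^{\nu/s}\le(\mathbb Ef)^\gamma$. Finally, the average over keys of a given size is nondecreasing in that size, by Jensen's inequality. Since $\mathrm{Bin}(n,k/n)$ has median $k$, passing to size exactly $k$ costs at most a factor of two. ∎

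**Lower bound.** Let $J_0$ cost at most $t$. Use Appendix C with $\ell=2$, $K=2^k$, and the keys $J_0$ and $J$, where $J$ costs at most $T$. The two depths are $D_0=O(t)$ and $D=O(T)$. We do not extend the trees. Apply Lemma C.2 only to the trees of $J_0$, so that $\Lambda=O(t)$ and $\sigma$ does not depend on $J$.

Given $\sigma$, let $\rho(z)$ be the probability that the $J_0$-tree of $z$ outputs $z$. Then $\sum_z\rho(z)\le K$. Put
$$H=2^{21}K2^{-n},\qquad F_\sigma=\{z:\rho(z)>H\},$$
so that $p(F_\sigma)\le2^{-21}$.

For $z\notin F_\sigma$, let $\mu_c(z)$ be the probability that this tree reads $c$ and outputs $z$. Set $\mu_c=0$ on $F_\sigma$. Then
$$\mu_c(z)\le H,\qquad\mu_c(E)\le\Lambda,\qquad\sum_c\mu_c(E)\le KD_0.$$

Consider found rows outside $F_\sigma$. By (2), those whose two queries read disjoint sets of unrevealed bits number at most $HK\le2^{21}$ in expectation. For each of the others, stop the $J$-query at its first address on the path of the $J_0$-query. By (2), their expected number is at most
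$$\sum_{S\text{ on }J}\sum_c a(S,c)\,\mu_c(S),$$
where $a(S,c)$ is the probability that the restricted tree of $S$ reads $c$.

Put $\theta=1/(48000D)$. Terms with $\mu_c(S)\le\theta$ contribute at most $KD\theta=N/60$. In the other terms, $a(S,c)\le1\le(\mu_c(S)/\theta)^r$. Lemma C.1 therefore gives, for large $N$,
$$\frac N{30}\le\theta^{-r}\,\mathbb E_\sigma\sum_c\sum_{S\text{ on }J}\mu_c(S)^{1+r}.\tag{7}$$

Inequality (7) holds for at least half of the keys, so its right side averages at least $N/60$ over all keys. Now take $f_c=\mu_c/H$. Then $\mu_c(S)=2^{21}\mathbb E[f_c\mid S]$ and $\mathbb Ef_c\le\mu_c(E)/K$. By Lemma D.1,
$$\mathbb E_J\sum_c\sum_S\mu_c(S)^{1+r}
=O(K)\sum_c\left(\frac{\mu_c(E)}K\right)^\gamma
=O\!\left(KD_0(\Lambda/K)^{\gamma-1}\right).$$
Hence $N=O(T^rt^\gamma N^{2-\gamma})$, which is (1). The constants are absolute because $r\le1$ and $1\le\gamma\le2$.

**Upper bound.** Fix $J_0$. For each of its $2^k$ values, use a separate portion of the seed to draw a $\mathrm{Poisson}(1/800)$ number of rows and their remaining entries. These buckets form an ideal table, and each costs $O(n)$ bits in expectation.

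A constraint on $J$ is answered by filtering its $2^{k-|J\cap J_0|}$ compatible buckets. For uniform $J$, the size $|J\cap J_0|$ has mean $\alpha k$ and variance at most $k/4$. By Chebyshev's inequality, it is at least $\alpha k-\sqrt k$ for three quarters of the keys. Those keys cost $O(n2^{\sqrt k}N^{1-\alpha})$, while $J_0$ costs $O(n)$. ∎
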